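# What Flow IV Learns by Flow Matching: Inconsistency of the Learned Source and a Simulation-Free Repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow IV predicts counterfactuals under hidden confounding with the help of an instrument. Its flow matching version learns a source distribution that represents the confounding, by minimizing the same loss as the vector field. We ask what this procedure estimates. Under density and completeness conditions, every local minimizer of its population loss predicts wrong counterfactuals. This holds in every dimension, with or without confounding, and under any normalization of the source marginal. For scalar outcomes and a standard normal marginal, the error stays bounded away from zero along every minimizing sequence. In the linear Gaussian model we compute the bias, which can exceed that of ignoring the instrument. We then give a repair that needs no learned source. It rests on a simulation-free regression objective whose only stationary point is a triangular vector field that generates the Knothe–Rosenblatt map. Abduction and prediction each take one ODE solve.

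## 1. Introduction

A counterfactual question concerns one unit: given its treatment and its outcome, what would another treatment have produced? When the outcome is an invertible function of latent noise, one answers by recovering the noise and applying the outcome function again. The difficulty is to learn that function when the noise also influences the treatment.

Braun, Peña and Daoud (2025) approach this problem with an instrumental variable (IV). Their method, Flow IV, has a likelihood version and a flow matching version, the latter intended for outcomes such as images. In the flow matching version, the source distribution depends on the first-stage residual, while the vector field depends only on the treatment. This division encodes the IV structure. Both parts are trained on one least-squares loss, and the authors expect the result to converge to the observed conditional distribution.

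The usual justification of flow matching holds the source fixed. If the aim is only to generate outcomes, any source will do. In Flow IV, however, the source determines the causal conclusion. It is therefore natural to ask which source the loss selects, and which counterfactuals follow from it.

We show that the loss favours sources that make the outcome easy to guess along the path, and that the true source is never even a local minimizer. We then show how to recover the true counterfactuals by regression alone, with a triangular field that moves all coordinates at once.

Section 2 gives the setup and earlier work. Section 3 states the inconsistency results and Section 4 the repair. Section 5 works through an example, and Section 6 discusses limitations. Proofs are in Appendix A.

## 2. Background and Related Work

### 2.1 Problem Setup

The instrument $Z$, treatment $A\in\mathbb R^m$ and outcome $Y\in\mathbb R^n$ follow the structural model

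$$A=f_A(Z,U_A),\qquad Y=f(A,U),\qquad Z\perp\!\!\!\perp(U_A,U).$$

Write $f_a=f(a,\cdot)$. A map is *triangular* if its $i$-th component depends only on $x_{\le i}$. It is *increasing* if each such component is strictly increasing in $x_i$.

A unit observed at $(a,y)$ has the counterfactual outcome $f_{a'}(f_a^{-1}(y))$ under treatment $a'$. Following Braun et al., we assess a fitted family of invertible maps $G_a$ by

$$\text{cf-MSE}=\mathbb E\,\big|G_{A'}(G_A^{-1}(Y))-f_{A'}(f_A^{-1}(Y))\big|^2,$$

where $A'$ is an independent copy of $A$.

The first step of Flow IV fits $A$ given $Z$ and returns a standard normal residual $V\in\mathbb R^m$. We take this step to be exact. A *source* is a law $\pi$ of $(V,\tilde U)$ with the correct $V$-marginal and $\mathbb E|\tilde U|^2<\infty$. Given $V$, the draw $\tilde U\in\mathbb R^n$ is independent of the data. With the straight path, the second step (Algorithm 2 of Braun et al.) minimizes

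$$L(\pi,w)=\int_0^1\mathbb E\,\big|w(t,A,X_t)-(Y-\tilde U)\big|^2dt,\qquad X_t=(1-t)\tilde U+tY, \tag{1}$$

jointly over $\pi$ and the vector field $w$.

Call $w$ *regular* if it is continuous and, for each $a$, Lipschitz in $x$ uniformly in $t\in[0,1]$. The time-one map $G_a$ of $\dot x=w(t,a,x)$ is then a homeomorphism. Let $L^*(\pi)$ be the infimum of $L(\pi,w)$ over regular fields. We use the basic property of flow matching (Lipman et al., 2023; Liu et al., 2023), which follows from Ambrosio et al. (2008, Proposition 8.1.8).

**Transport property.** *If $w$ is regular and $w(t,A,X_t)=\mathbb E[Y-\tilde U\mid A,X_t]$ for almost every $t$, then $G_A(\tilde U)$ and $Y$ have the same conditional law given $A$.*

This property concerns the law given $A$. It makes no promise about the law given $(A,Z)$.

### 2.2 Related Work

Conditioning on a first-stage residual is the control function approach (Imbens and Newey, 2009). Nasr-Esfahany et al. (2023) and Javaloy et al. (2023) study counterfactuals in invertible and triangular models. Our identification step combines these familiar ideas and does not use the identifiability theorem of Braun et al.

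Learned sources also occur in generative modelling. Liu et al. (2023) interpret $L^*$ as a measure of how much paths cross, and Lee et al. (2023) learn a coupling to reduce it. Chen et al. (2025) point out that learning the endpoints without restriction admits collapsed solutions. Our main results apply after collapse has been excluded. Their starting point is that the minimum mean-square error is concave in the joint law (Wu and Verdú, 2012).

Several methods fit triangular maps with ODEs. Le et al. (2025) condition each coordinate's velocity on the clean preceding coordinates. This is exact and simulation-free, but prediction is sequential. Their parallel variant trains a further network on simulated trajectories. Baptista et al. (2025) obtain triangular fields as limits of dynamic optimal transport problems. Pao-Huang et al. (2026) train causally masked fields for sampling, and report that the same mask harms denoising score matching. We know of no earlier objective with all three properties in Table 1.

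| Approach | Simulation-free training | Recovers the triangular map | One ODE solve in each direction |
|---|---|---|---|
| Flow IV with loss (1) | yes | no (Theorem 2) | yes |
| Le et al., sequential | yes | yes | no |
| Le et al., parallel | no | through a distilled predictor | yes |
| Baptista et al. | no | in a limit | yes |
| Section 4 | yes | yes | yes |

*Table 1: ODE-based approaches to triangular maps.*

Our objective uses the weak form of the continuity equation, as action matching does (Neklyudov et al., 2023). Its key identity adapts the classical coordinate-by-coordinate solution of a divergence equation (Moser, 1965). Stopped gradients and Jacobian–vector products are combined for another purpose by Geng et al. (2025).

## 3. Inconsistency of the Learned Source

We work in a setting favourable to Flow IV.

**Assumption 1 (Valid control).** $U\perp\!\!\!\perp A\mid V$ and $\mathbb E|Y|^2<\infty$. The function $f$ is continuous, and every $f_a$ is an increasing triangular $C^1$ diffeomorphism of $\mathbb R^n$.

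The independence holds, for example, when $A$ is scalar and strictly monotone in a scalar $U_A$.

**Assumption 2 (Overlap).** $(V,A)$ and $(V,U)$ have continuous, everywhere positive densities. Integrating out trailing coordinates of $U$ leaves a continuous density.

This includes the common support condition of Imbens and Newey. It allows $U$ to be independent of $V$.

**Assumption 3 (Completeness).** If $\xi$ is bounded and $\mathbb E[\xi(V)\mid A]=0$, then $\xi(V)=0$ almost surely.

For an additive first stage $A=q(Z)+r(V)$ with $r$ injective, we have

$$\mathbb E[\xi(V)e^{i\theta\cdot A}]=\mathbb E[e^{i\theta\cdot q(Z)}]\;\mathbb E[\xi(V)e^{i\theta\cdot r(V)}].$$

Assumption 3 therefore holds whenever the characteristic function of $q(Z)$ is nonzero on a dense set. This covers bounded and Gaussian $q(Z)$.

We first record what the loss measures. Write $\operatorname{mmse}(Y\mid W)=\mathbb E|Y-\mathbb E[Y\mid W]|^2$.

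**Proposition 1 (Collapse).** *For every source,*

$$L^*(\pi)=\int_0^\infty\operatorname{mmse}(Y\mid A,\tilde U+\lambda Y)\,d\lambda. \tag{2}$$

*Replacing $\tilde U$ by $s\tilde U$, with $s>0$, multiplies $L^*$ by $s$. If a regular field is optimal for $\pi$, then a regular field is optimal for the rescaled source, and the two give the same counterfactuals.*

Without a normalization, every source can thus be shrunk into a minimizing sequence while keeping its predictions. The obvious remedy is to constrain or penalize the marginal law of $\tilde U$. The next definition covers all such remedies, because it only involves changes that preserve this law.

**Definition.** A pair $(\pi,w)$, with $w$ regular and finite loss, is a *local minimizer* if the following holds. For every source $\pi'$ with the same two marginals as $\pi$, and every smooth compactly supported field $\chi$,

$$L\big((1-s)\pi+s\pi',\,w+r\chi\big)\ge L(\pi,w)$$

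for all sufficiently small $s\ge0$ and $|r|$.

A source is *extreme* if it is not the midpoint of two different laws with the same marginals.

**Theorem 2 (Every local minimizer is wrong).** *Let Assumptions 1–3 hold. At every local minimizer, the source is extreme and $\text{cf-MSE}>0$.*

The idea is short. The loss is linear in the source. If a locally optimal source were a midpoint, one field would be optimal for both endpoints, and its invertible flow would send two different laws to the same target. Correct counterfactuals, on the other hand, force the source to be the law of $(V,U)$ up to a relabelling of $U$, and that law is not extreme.

The next theorem covers approximate minimizers and requires no regularity of optimal fields. Let $n=1$, and let $\Pi$ be the set of sources with $\tilde U\sim\mathcal N(0,1)$. Scalar flows are increasing. Hence the only flow map that can fit the law of $Y$ given $A=a$ is

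$$G_a^\pi=F_{Y\mid A=a}^{-1}\circ F_{\tilde U\mid A=a}.$$

Write $\text{cf-MSE}(\pi)$ for its error.

**Theorem 3 (The error does not vanish).** *Let $n=1$ and let Assumptions 1–3 hold, with $U$ normalized to be standard normal. Then $L^*$ attains its minimum on $\Pi$, and there is $\Delta>0$ such that every $\pi\in\Pi$ satisfies*

$$L^*(\pi)\le\min_\Pi L^*+\Delta\quad\Longrightarrow\quad\text{cf-MSE}(\pi)\ge\Delta.$$

To see the size of the error, consider

$$A=\alpha_1Z+\alpha_2V,\qquad Y=\beta A+U,\qquad \alpha_1\alpha_2\ne0, \tag{3}$$

where $(Z,V,U)$ is centred Gaussian with unit variances and $\operatorname{Corr}(V,U)=\rho\in(0,1)$. Negative $\rho$ is handled by changing the sign of $V$. Put

$$\kappa=\frac{\alpha_2}{\alpha_1^2+\alpha_2^2},\qquad R^2=\frac{\alpha_1^2}{\alpha_1^2+\alpha_2^2}.$$

Let $\pi_c\in\Pi$ be the Gaussian source with correlation $c\in[-1,1]$. The true source is $\pi_\rho$. The source $\pi_0$ ignores the instrument and gives the slope $\beta+\kappa\rho$.

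**Theorem 4 (Exact bias).** *In model (3):*

1. *The unique minimizer of $L^*$ among the sources $\pi_c$ is $\pi_1$, that is, $\tilde U=V$.*
2. *Together with its optimal field, $\pi_1$ is a local minimizer. Alternating exact minimization over $w$ and over all of $\Pi$ reaches $\pi_1$ in one round from any $\pi_c$ with $c\ge0$, including the true source.*
3. *Its counterfactuals are $y+\hat\beta(a'-a)$, where*

$$\hat\beta=\beta-\kappa\left(\sqrt{\rho^2+\frac{1-\rho^2}{R^2}}-\rho\right).$$

The method overcorrects. Its error exceeds that of ignoring the instrument exactly when $\rho^2<1/(1+3R^2)$, which includes every $\rho\le1/2$. As the confounding vanishes, the absolute bias tends to $|\kappa|/R$.

## 4. A Simulation-Free Repair

We fix the source at $\varepsilon\sim\mathcal N(0,I_n)$ and give $V$ to the vector field. The target becomes the Knothe–Rosenblatt map $K_{a,v}$. This is the increasing triangular map that sends $\varepsilon$ to the law of $Y$ given $(A,V)=(a,v)$. It is unique up to null sets, even among nondecreasing triangular maps (Bogachev et al., 2005).

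### 4.1 A Regression Objective for Triangular Fields

Throughout this subsection we condition on $(A,V)=(a,v)$ and omit it from the notation. Let $t$ and $S$ be uniform on $(0,1)$, with $t,S,\varepsilon,Y$ independent. Put

$$X=tY+(1-t)\varepsilon,\qquad D=Y-\varepsilon,\qquad \bar X^{i}=\big(X_{<i},\;StY_i+(1-t)\varepsilon_i\big).$$

For a triangular field $w$, let $e_j=D_j-w_j(t,X_{\le j})$ be the usual residual. Component $i$ is trained on

$$J_i=\mathbb E\Big[e_i^2-2tY_i\sum_{j<i}e_j\,\partial_jw_i(t,\bar X^i)\Big], \tag{4}$$

with the earlier residuals held fixed. The first term is the ordinary flow matching loss. The second lets coordinate $i$ compensate for the motion that earlier coordinates could not predict without seeing it.

Replacing $w_i$ by $w_i+\chi$, with $\chi\in C_c^\infty((0,1)\times\mathbb R^i)$, changes (4) by $\|\chi\|^2-2B_i(\chi)$. Here $\|\chi\|^2=\mathbb E\chi(t,X_{\le i})^2$ and

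$$B_i(\chi)=\mathbb E\Big[e_i\,\chi(t,X_{\le i})+tY_i\sum_{j<i}e_j\,\partial_j\chi(t,\bar X^i)\Big].$$

Each component thus solves a strictly convex quadratic problem. These increments are finite for every continuous $w$, so we define the *excess loss* by

$$\mathcal E_i(w)=\sup_\chi\big\{2B_i(\chi)-\|\chi\|^2\big\}.$$

Call $w$ *stationary* if every $\mathcal E_i(w)$ is zero, or equivalently if every $B_i$ vanishes.

**Theorem 5 (Triangular flow matching).** *Let Assumptions 1 and 2 hold, and let the conditional law of $Y$ have a finite second moment.*

1. *There is exactly one continuous triangular stationary field on $(0,1)\times\mathbb R^n$. It is smooth, and its trajectories run from $x$ at $t=0$ to $K_{a,v}(x)$ at $t=1$.*
2. *Let $w$ be any smooth regular triangular field, with time-one map $G$. Suppose its flow from each time $t$ to time $1$ is $\Lambda$-Lipschitz in the $\ell^1$ norm. Then the Wasserstein distance for that norm satisfies*

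$$W_1\big(\operatorname{law}G(\varepsilon),\operatorname{law}Y\big)\le\Lambda\sum_{i=1}^n\sqrt{\mathcal E_i(w)}.$$

Each $\mathcal E_i$ is computed with the earlier components as actually fitted. Although every regression uses the output of its predecessors, their errors enter the bound only through a sum.

### 4.2 Counterfactual Inference

Abduction solves the ODE backward at $(a,v)$. Prediction solves it forward at $(a',v)$.

**Corollary 6 (Consistency).** *Suppose the conditions of Theorem 5 hold at $(a,v)$ and $(a',v)$. The stationary fields then give the true counterfactuals:*

$$K_{a',v}\circ K_{a,v}^{-1}=f_{a'}\circ f_a^{-1}.$$

*Suppose also that fields $w^k$ satisfy the conditions of Theorem 5(2) with a common $\Lambda$, and that their excess losses tend to zero at both points. Then their counterfactual maps converge to the true one locally uniformly.*

The correction is inexpensive when $w_i$ is computed from $x_i$ and the output of a masked network that sees $x_{<i}$. One Jacobian–vector product through that network, in the direction $e$, supplies the inner sums of (4) for all $i$. Appendix B lists the steps.

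## 5. A Worked Example

The first outcome coordinate in the finite-sample design of Braun et al. is model (3) with $\alpha_1=\alpha_2=\rho=1/2$ and $\beta=1$. Table 2 gives population values for this design, computed from (6) and (7) in Appendix A.

| Source | Loss $L^*$ | Fitted slope | $\sqrt{\text{cf-MSE}}$ |
|---|---|---|---|
| $\pi_0$, ignoring the instrument | 1.469 | 1.500 | 0.500 |
| $\pi_{1/2}$, the truth | 1.236 | 1.000 | 0 |
| $\pi_1$, selected by the loss | 0.725 | 0.177 | 0.823 |

*Table 2: The source with the smallest loss has the largest counterfactual error.*

The loss decreases strictly as $c$ goes from $0$ to $1$, passing through the truth on the way. A run that stops early can therefore improve on an associational model, and our results do not contradict the improvement reported by Braun et al. However, the held-out loss cannot indicate where to stop. By Corollary 6, the population error of the repaired method is zero.

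## 6. Discussion

The flow matching loss cannot be used to learn the confounding, even with an exact first stage and unlimited data and capacity. Conditioning the field on the residual removes the need to learn it, and objective (4) yields the required triangular map without simulation.

Several questions remain. Theorem 2 concerns unrestricted fields and normalizations of the source marginal. It does not cover penalties on the conditional source law, and it says nothing against the likelihood version of Flow IV. We have not shown that $\pi_1$ in Theorem 4 is a global minimizer among non-Gaussian sources, although Theorem 3 shows that every global minimizer is wrong. The repair needs a valid control, overlap and the correct ordering, and $\Lambda$ may be large. All our results concern population objectives. We have run no experiments and have not studied the sampling variance of (4).

## Appendix A. Technical Proofs

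**Proof of Proposition 1.** Put $\lambda=t/(1-t)$. Then $X_t=(1-t)(\tilde U+\lambda Y)$ and $Y-\tilde U=(Y-X_t)/(1-t)$. The least-squares error at time $t$ is therefore

$$(1-t)^{-2}\operatorname{mmse}(Y\mid A,\tilde U+\lambda Y).$$

Smooth compactly supported fields are dense in $L^2$, and $d\lambda=(1-t)^{-2}dt$. This gives (2). The substitution $\lambda=s\lambda'$ gives the scaling.

Let $w$ be regular and optimal for $\pi$. Put $k(t)=t+(1-t)s$ and $\tau(t)=t/k(t)$. The path from $s\tilde U$ to $Y$ is $k(t)X_{\tau(t)}$, so its optimal field is

$$(\dot k/k)\,x+k\dot\tau\,w(\tau,a,x/k).$$

This field is regular and has time-one map $u\mapsto G_a(u/s)$. The factor $s$ cancels between abduction and prediction. ∎

Theorems 2 and 3 both use the following lemma.

**Lemma 7.** *Let Assumptions 1–3 hold. Suppose that homeomorphisms $G_a$ send the law of $\tilde U$ given $A=a$ to that of $Y$ given $A=a$, and that their cf-MSE is zero. Then $f_a^{-1}\circ G_a$ equals one homeomorphism $\psi$ for almost every $a$, and $(V,\psi(\tilde U))$ has the law of $(V,U)$.*

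**Proof.** The law of $Y$ given $A=a$ has full support. By continuity, $G_{a'}\circ G_a^{-1}=f_{a'}\circ f_a^{-1}$ for almost every $(a,a')$. This is the first claim.

It follows that $\psi(\tilde U)$ and $U$ have the same law given $A$. For bounded measurable $\varphi$, put

$$\xi(V)=\mathbb E[\varphi(\psi(\tilde U))-\varphi(U)\mid V].$$

Each of $\tilde U$ and $U$ is independent of $A$ given $V$, so $\mathbb E[\xi(V)\mid A]=0$. Assumption 3 gives $\xi(V)=0$, which is the second claim. ∎

**Proof of Theorem 2.** Let $(\pi,w)$ be a local minimizer. Suppose $\pi=(\pi_++\pi_-)/2$, where $\pi_\pm$ have the same marginals as $\pi$, and put $\delta=(\pi_+-\pi_-)/2$. Since $\pi_\pm\le2\pi$, the losses $L(\pi_\pm,w)$ are finite.

Fix a smooth compactly supported $\chi$ and define

$$P_\mu=\int_0^1\mathbb E_\mu\big[\chi\cdot(w-Y+\tilde U)\big]dt,\qquad Q_\mu=\int_0^1\mathbb E_\mu|\chi|^2dt,$$

with the fields evaluated at $(t,A,X_t)$. These expressions and $L(\mu,w)$ extend linearly to signed $\mu$. Hence

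$$L(\pi+s\delta,w+r\chi)-L(\pi,w)=sL(\delta,w)+2rP_\pi+2srP_\delta+r^2(Q_\pi+sQ_\delta).$$

Applying the definition with $\pi'=\pi_+$ and with $\pi'=\pi_-$ shows that this polynomial has a local minimum at $(0,0)$. Its gradient vanishes there, so $P_\pi=0$. Its Hessian is positive semidefinite and has a zero diagonal entry, so $P_\delta=0$.

Thus $P_{\pi_+}=P_{\pi_-}=0$ for every $\chi$. In other words, $w$ is the conditional mean velocity under both sources. By the transport property, under both sources the law of $\tilde U$ given $A=a$ is the image of the law of $Y$ given $A=a$ under $G_a^{-1}$.

For bounded measurable $\varphi$, the function

$$\xi(V)=\mathbb E_{\pi_+}[\varphi(\tilde U)\mid V]-\mathbb E_{\pi_-}[\varphi(\tilde U)\mid V]$$

therefore satisfies $\mathbb E[\xi(V)\mid A]=0$. Assumption 3 gives $\pi_+=\pi_-$, so $\pi$ is extreme.

Taking $\delta=0$ above shows that the transport property applies to $(\pi,w)$ itself. If its cf-MSE were zero, Lemma 7 would make the law of $(V,U)$ extreme, because a homeomorphism of the second coordinate preserves extremality. But this law has a continuous positive density. We can therefore add and subtract a small multiple of

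$$\xi(v)\zeta(u)\,dv\,du,\qquad \xi,\zeta\in C_c\setminus\{0\},\quad\int\xi=\int\zeta=0, \tag{5}$$

without changing its marginals. This is a contradiction. ∎

**Proof of Theorem 3.** The set $\Pi$ is weakly compact. In Steps 1 and 2, let $\pi_k\to\pi$ weakly in $\Pi$.

*Step 1: $L^*$ is lower semicontinuous.* Let $p(a,y\mid v)>0$ be the conditional density of $(A,Y)$ given $V=v$. Fix $\lambda>0$ and define

$$T_\pi F(a,x)=\lambda^{-1}\int F\big(v,a,(x-u)/\lambda\big)\,\pi(dv,du).$$

Every $T_\pi$ is a contraction from $L^1(P_V\otimes da\,dy)$ to $L^1(da\,dx)$. For nonnegative $F\in C_c$, we have $T_{\pi_k}F\to T_\pi F$ pointwise, and all these functions have the same integral. Scheffé's lemma gives convergence in $L^1$. By linearity and density, this holds for every integrable $F$.

Put $M_j=T_\pi(y^jp)$ for $j=0,1,2$. Then $M_0>0$ and

$$\operatorname{mmse}(Y\mid A,\tilde U+\lambda Y)=\int\big(M_2-M_1^2/M_0\big)\,da\,dx,$$

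with a nonnegative integrand. Passing to almost everywhere convergent subsequences and applying Fatou's lemma shows that this quantity is lower semicontinuous in $\pi$. A second application of Fatou's lemma, in (2), proves the same for $L^*$. In particular, its minimum is attained.

*Step 2: cf-MSE is lower semicontinuous.* For almost every $a$, the function $h_a(v)=p(v\mid a)/p(v)$ is positive and $P_V$-integrable, and

$$F_{\tilde U\mid A=a}(x)=\int h_a(v)\,\mathbf 1\{u\le x\}\,\pi(dv,du).$$

This conditional law is equivalent to $\mathcal N(0,1)$, so its distribution function is continuous and strictly increasing. Approximating $h_a$ in $L^1(P_V)$ by bounded continuous functions shows that the distribution functions under $\pi_k$ converge to the one under $\pi$. They therefore converge uniformly, and their inverses converge pointwise. The predicted counterfactuals converge pointwise, and Fatou's lemma applies.

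*Step 3: the true source is not a minimizer.* Suppose that $\pi^\circ=\operatorname{law}(V,U)$ minimizes $L^*$. Let

$$g(\lambda,a,x)=\mathbb E_{\pi^\circ}[Y\mid A=a,\ \tilde U+\lambda Y=x].$$

Let $\delta$ be a small multiple of (5), so that $\pi^\circ\pm\delta\in\Pi$. The integrated squared errors of $g$ under these two sources average to $L^*(\pi^\circ)$. Each is at least the corresponding $L^*(\pi^\circ\pm\delta)$, which is at least $L^*(\pi^\circ)$. Hence $g$ is optimal under both.

Subtracting the two identities $M_1=gM_0$ gives, for almost every $(\lambda,a,x)$,

$$\int\zeta(x-\lambda y)\,\big(y-g(\lambda,a,x)\big)\,q(a,y)\,dy=0,\qquad q(a,y)=\int\xi(v)\,p(a,y\mid v)\,dv.$$

Since $\xi/p_V$ is bounded, $(1+|y|)\,q(a,y)$ is integrable. Compactly supported continuous functions with zero integral are uniformly dense in $C_0(\mathbb R)$, because any integral can be cancelled by a wide, low bump. Letting $\zeta$ range over a countable dense family gives $(y-g)\,q(a,y)=0$ for almost every $y$. Hence $q=0$ almost everywhere.

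Integrating over $y$ yields $\mathbb E[(\xi/p_V)(V)\mid A]=0$, contrary to Assumption 3.

*Step 4: conclusion.* If no $\Delta$ existed, some sequence would satisfy $L^*(\pi_k)\to\min_\Pi L^*$ and $\text{cf-MSE}(\pi_k)\to0$. By Steps 1 and 2, a limit point $\pi$ would be a minimizer with zero error. The map $\psi$ of Lemma 7 is increasing and preserves $\mathcal N(0,1)$, so it is the identity. Thus $\pi=\pi^\circ$, contradicting Step 3. ∎

**Proof of Theorem 4.** Put $s_c^2=1-c^2(1-R^2)$. Under $\pi_c$ and given $A=a$, the pair $(\tilde U,Y)$ is Gaussian. Its means are $c\kappa a$ and $(\beta+\rho\kappa)a$, its variances are $s_c^2$ and $s_\rho^2$, and its covariance is $c\rho R^2$. Since $\rho<1$, there is $\theta_c\in(0,\pi)$ with $\cos\theta_c=c\rho R^2/(s_cs_\rho)$.

The optimal field $w_c$ is therefore regular and linear in $(a,x)$. Its time-one map is the increasing map between the two conditional marginals,

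$$G_a(u)=(\beta+\rho\kappa)a+\frac{s_\rho}{s_c}(u-c\kappa a). \tag{6}$$

Taking $c=1$, for which $s_1=R$, proves part 3.

By (2),

$$\ell(c):=L^*(\pi_c)=\int_0^\infty\frac{s_c^2s_\rho^2\sin^2\theta_c\;d\lambda}{s_c^2+2\lambda s_cs_\rho\cos\theta_c+\lambda^2s_\rho^2}=s_cs_\rho\,\theta_c\sin\theta_c. \tag{7}$$

For any source $\mu\in\Pi$, put $\gamma(\mu)=\mathbb E_\mu[V\tilde U]$. Conditional independence given $V$ yields

$$\mathbb E_\mu[\tilde UA]=\alpha_2\gamma(\mu),\qquad\mathbb E_\mu[\tilde UY]=(\beta\alpha_2+\rho)\gamma(\mu).$$

The loss of a linear field depends only on second moments. Hence $L(\mu,w_c)=\ell_c(\gamma(\mu))$ for an affine function $\ell_c$ with $\ell_c\ge\ell$ and $\ell_c(c)=\ell(c)$. Thus $\ell$ is concave.

Differentiating (7) gives $\ell'(0)=-\rho R^2<0$, so $\ell$ is strictly decreasing on $[0,1]$. For $c>0$, the angles $\theta_c<\theta_{-c}$ have the same sine, so $\ell(-c)>\ell(c)$. This proves part 1.

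For every $c\ge0$, the function $\ell_c$ has negative slope. At $c=0$ it is tangent to $\ell$, and for $c>0$ we have $\ell_c(0)\ge\ell(0)>\ell_c(c)$. So $L(\cdot,w_c)$ is minimized over $\Pi$ exactly when $\gamma=1$, that is, at $\pi_1$. This proves the claim about alternating minimization.

Finally, take $\mu\in\Pi\setminus\{\pi_1\}$ and a perturbation $\chi$. We have $L(\mu,w_1+r\chi)>L(\pi_1,w_1)$ for small $|r|$, and $L(\pi_1,w_1+r\chi)\ge L(\pi_1,w_1)$ for all $r$. Linearity in the source shows that $(\pi_1,w_1)$ is a local minimizer. ∎

We now use the notation of Section 4.1. For a function $\varphi(t,x_{\le i})$, define

$$\mathcal T_i(\varphi)=\mathbb E\sum_{j\le i}e_j\,\partial_j\varphi(t,X_{\le i}),\qquad\varphi^-(t,x_{<i})=\mathbb E_{\varepsilon_i}\,\varphi\big(t,x_{<i},(1-t)\varepsilon_i\big),$$

with $\mathcal T_0=0$.

**Lemma 8.** *Let $w$ be continuous and triangular. Let $\varphi$ be smooth and vanish when $(t,x_{<i})$ lies outside a compact subset of $(0,1)\times\mathbb R^{i-1}$. Suppose $\partial_i\varphi$ has compact support. Then*

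$$\mathcal T_i(\varphi)-\mathcal T_{i-1}(\varphi^-)=B_i(\partial_i\varphi).$$

**Proof.** The support conditions and $\mathbb E|Y|^2<\infty$ make every expectation finite. By triangularity, $\varepsilon_i$ is independent of $(t,X_{<i},e_{<i})$. Hence

$$\mathcal T_{i-1}(\varphi^-)=\mathbb E\sum_{j<i}e_j\,\partial_j\varphi\big(t,X_{<i},(1-t)\varepsilon_i\big).$$

For $j<i$, the fundamental theorem of calculus gives

$$\partial_j\varphi(t,X_{\le i})-\partial_j\varphi\big(t,X_{<i},(1-t)\varepsilon_i\big)=tY_i\;\mathbb E_S\,\partial_j\partial_i\varphi(t,\bar X^i).$$

Multiply by $e_j$, sum over $j<i$, and take expectations. This produces the second term of $B_i(\partial_i\varphi)$. The summand $j=i$ of $\mathcal T_i(\varphi)$ is its first term. ∎

**Proof of Theorem 5.** *Construction.* For $0<t<1$, let $F_{t,i}(x_i\mid x_{<i})$ be the conditional distribution functions of $tY+(1-t)\varepsilon$. Gaussian smoothing makes them smooth in $(t,x)$, with positive derivative in $x_i$. The map with components $\Phi^{-1}(F_{t,i})$ is therefore an increasing triangular diffeomorphism. Its inverse $K_t$ sends $\varepsilon$ to the law of $tY+(1-t)\varepsilon$. The field

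$$w^*(t,\cdot)=(\partial_tK_t)\circ K_t^{-1}$$

is smooth and triangular, and its trajectories are $t\mapsto K_t(x)$.

By Assumptions 1 and 2, each $Y_{\le i}$ has a continuous positive density. The smoothed densities converge to these locally uniformly as $t\to1$, and to standard normal densities as $t\to0$. Scheffé's lemma, applied to the conditional densities along convergent sequences $x_{<i}$, gives locally uniform convergence of the $F_{t,i}$. Inversion of homeomorphisms of $\mathbb R^n$ is continuous for locally uniform convergence (Arens, 1946). Thus $K_t\to\mathrm{id}$ as $t\to0$, and $K_t\to K_{a,v}$ as $t\to1$.

*Stationarity.* Take $w=w^*$, and let $\varphi$ be as in Lemma 8. Its total derivative integrates to zero along the path $t\mapsto tY+(1-t)\varepsilon$, and also along $t\mapsto K_t(\varepsilon)$. The two paths have the same law at each time. Therefore

$$\mathbb E\Big[\partial_t\varphi+\sum_{j\le i}D_j\partial_j\varphi\Big]=0=\mathbb E\Big[\partial_t\varphi+\sum_{j\le i}w_j^*\partial_j\varphi\Big],$$

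with all functions evaluated at $(t,X)$. Hence $\mathcal T_i(\varphi)=0$. The same argument gives $\mathcal T_{i-1}(\varphi^-)=0$.

Given $\chi\in C_c^\infty$, choose $\varphi(t,x_{\le i})=\int_{-\infty}^{x_i}\chi(t,x_{<i},z)\,dz$. Lemma 8 gives $B_i(\chi)=0$.

*Uniqueness.* Suppose a stationary field $w$ agrees with $w^*$ in its first $i-1$ components. Subtracting their identities $B_i(\chi)=0$ gives $\mathbb E[\chi\,(w_i-w_i^*)]=0$ for every $\chi$. Since $(t,X_{\le i})$ has a positive density and both fields are continuous, $w_i=w_i^*$. Induction proves part 1.

*Error bound.* Rescaling $\chi$ in the definition of $\mathcal E_i$ gives $|B_i(\chi)|\le\sqrt{\mathcal E_i}\,\|\chi\|$.

Let $g$ be smooth, compactly supported and $1$-Lipschitz in $\ell^1$. Let $g_t$ be its composition with the flow from time $t$ to time $1$. Then $g_t$ is smooth, has compact support uniformly in $t$, and satisfies

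$$|\partial_ig_t|\le\Lambda,\qquad\partial_tg_t+w\cdot\nabla g_t=0.$$

Differentiating along the straight path gives

$$\mathbb Eg(Y)-\mathbb Eg(G(\varepsilon))=\mathbb E\sum_{j\le n}e_j\,\partial_jg_t(X). \tag{8}$$

Take a cutoff $\eta\in C_c^\infty(0,1)$ with $0\le\eta\le1$. Put $\varphi_n=\eta(t)g_t$, and recursively $\varphi_{i-1}=\varphi_i^-$. Each $\partial_i\varphi_i$ is an average of values of $\eta\,\partial_ig_t$, so it is bounded by $\Lambda$. Summing Lemma 8 over $i$ yields

$$|\mathcal T_n(\varphi_n)|=\Big|\sum_iB_i(\partial_i\varphi_i)\Big|\le\Lambda\sum_i\sqrt{\mathcal E_i}.$$

As $\eta\uparrow1$, the left side tends to the absolute value of (8). Both laws have finite first moments, so the supremum over $g$ is $W_1$ by Kantorovich–Rubinstein duality. This proves part 2. ∎

**Proof of Corollary 6.** Let $H_v$ be the Knothe–Rosenblatt map from $\mathcal N(0,I_n)$ to the law of $U$ given $V=v$. By Assumption 1, $f_a\circ H_v$ is increasing and triangular, and sends $\varepsilon$ to the law of $Y$ given $(A,V)=(a,v)$. Uniqueness and continuity give $K_{a,v}=f_a\circ H_v$. The same holds at $a'$, and $H_v$ cancels.

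For the second claim, consider either conditioning point. The time-one maps $G^k$ are increasing, triangular and $\Lambda$-Lipschitz. By Theorem 5(2), the laws of $G^k(\varepsilon)$ converge to the target in $W_1$. In particular, the values $G^k(0)$ are bounded.

By the Arzelà–Ascoli theorem, every subsequence has a further subsequence that converges locally uniformly. Its limit is continuous, triangular and nondecreasing, and it transports $\varepsilon$ to the target. The limit is therefore the Knothe–Rosenblatt map. Thus the whole sequence converges, and so do the inverses and the compositions. ∎

## Appendix B. Algorithm

**Training.** Fit the first stage and compute the residual $v$ of each observation. Then repeat the following steps on minibatches.

1. For each $(v,a,y)$, draw $t$, $S$ and $\varepsilon$. Set $x=ty+(1-t)\varepsilon$.
2. Compute $e=y-\varepsilon-w(t,a,v,x)$. Let $\bar e$ be a copy of $e$ through which no gradient passes.
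3. For every $i$, compute $d_i=\sum_{j<i}\bar e_j\,\partial_jw_i\big(t,a,v,x_{<i},\,Sty_i+(1-t)\varepsilon_i\big)$.
4. Take a gradient step on $\sum_i\big(e_i^2-2ty_id_i\big)$.

**Counterfactual prediction.** Given $(v,a,y)$ and $a'$, integrate $w(\cdot,a,v,\cdot)$ from $y$ at time $1$ back to time $0$. From the resulting point, integrate $w(\cdot,a',v,\cdot)$ forward to time $1$.
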